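\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{conj}{Conjecture}
\newenvironment{proofof}[1]{\begin{trivlist}
\item[\hskip\labelsep{\itshape Proof of #1.}]}{\qed\end{trivlist}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Self-stabilizing uncoupled dynamics\\ without history or randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Game dynamics are uncoupled if no player's behavior depends on the payoffs of the others, and historyless if the players react only to the current action profile. Hart and Mas-Colell showed that such dynamics can reach a pure Nash equilibrium from any initial profile, in every two-player game that has an equilibrium and unique best replies. Their dynamics are a random search. We ask whether the randomness can be removed, and we find that the answer depends on the size of the game. It cannot be removed when a player has two actions, or in 3-by-3, 3-by-4, or 3-by-5 games. It can be removed whenever both players have at least $K$ actions, where $K$ is a (very large) absolute constant. Our deterministic dynamics stabilize on $k$-by-$\ell$ games in $6\min\{k,\ell\}+O(1)$ steps, which is optimal up to a constant factor even for deterministic players with unlimited recall. It follows that, for any number of players, randomness saves no recall once every player has $K$ actions.
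\end{abstract}

\section{Introduction}

A distributed system is self-stabilizing if it recovers from every possible initial state~\cite{Dole00}. When the components of the system are the players of a repeated game, a natural goal for this recovery is a pure Nash equilibrium (PNE), and a natural constraint is that the dynamics be \emph{uncoupled}: each player knows its own payoffs only~\cite{HarMas03}. Following Jaggard, Lutz, Schapira, and Wright~\cite{JLSW14}, we say that dynamics \emph{succeed} on a class of games if they converge to a PNE, from every initial state, in each game of the class that has one.

The most restricted dynamics of this kind are \emph{historyless}, meaning that the current action profile is the entire state of the system. Hart and Mas-Colell~\cite{HarMas06} proved that historyless uncoupled dynamics cannot succeed on all games, but that they can succeed on all two-player games that are \emph{generic}, in the sense that best replies are unique. Their rule is that a best-replying player stays put and any other player picks an action uniformly at random. Jaggard et al.\ determined all the sizes of games on which stochastic historyless dynamics succeed, with and without genericity. They also showed that deterministic historyless dynamics never succeed on the class of all games of a given size. Their counterexamples rely on ties, however, so the following question is left untouched.

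\begin{quotation}
\emph{Can uncoupled players who have neither history nor randomness self-stabilize on all generic games that have a PNE?}
\end{quotation}

There is reason to expect a negative answer. Deterministic players must record the progress of their search, and the only place to record it is the profile that they are searching over. Every profile might be the equilibrium, so a player who happens to be best-replying is not allowed to move. Her opponent does not know when this will happen, and an adversary who designs the game can make it happen at the worst moments.

\paragraph{Our results.}
In Section~\ref{sec:neg} we show that the answer is indeed negative when there are three or more players, when some player has two actions, and for three further small sizes (Theorem~\ref{thm:small}). It is negative for every size if even one player consults only her payoffs against the opponent's current action (Theorem~\ref{thm:myopic}). Our main result, in Section~\ref{sec:pos}, is that the answer is nevertheless positive for all $k$-by-$\ell$ games in which $k$ and $\ell$ exceed an absolute constant (Theorem~\ref{thm:main}). The dynamics converge in $6\min\{k,\ell\}+O(1)$ steps. Random search can need $k\ell$ steps in expectation, and deterministic players need $\min\{k,\ell\}/3$ steps however much they remember (Theorem~\ref{thm:time}). We conclude that when all players have many actions, deterministic and stochastic dynamics require exactly the same recall (Corollary~\ref{cor:recall}). The constant in our construction is enormous, larger than $2^{600}$, and we do not determine the true threshold.

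\paragraph{Related work.}
The closest results are those of~\cite{HarMas06,JLSW14}, which we state in Section~\ref{sec:neg}. The deterministic protocols of~\cite{JLSW14} query candidate equilibria in a fixed cyclic order, as ours does, but they use two or three periods of recall to tell queries from answers. Babichenko~\cite{Babi10} counted the states needed by uncoupled automata. Johnston, Savery, Scott, and Tarbush~\cite{JSST23,JSST26} showed that stochastic historyless dynamics succeed on most large generic games. Conitzer and Sandholm~\cite{ConSan04} and Hart and Mansour~\cite{HarMan10} bounded convergence times through communication complexity. Theorem~\ref{thm:time} is a routine application of their approach and of the rank bound~\cite{MehSch82}.

\section{Preliminaries}

We use the model of~\cite{JLSW14}.

\paragraph{Games.}
A \emph{profile space} is a product $A=A_1\times\dots\times A_n$ of $n\geq2$ finite action sets, each with at least two elements. A \emph{game} on $A$ is a vector $U=(u_1,\dots,u_n)$ of utility functions $u_i:A\to\mathbb{R}$. Player $i$ is \emph{held} at a profile if her action there maximizes $u_i$ given the actions of the others. A \emph{PNE} is a profile at which all players are held. A game is \emph{generic} if the maximizing action is always unique. We write $\U(A)$ for the class of all games on $A$, and $\G(A)$ for the generic ones.

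The class of generic $k$-by-$\ell$ games is $\G(k,\ell)$. We call the two players Row (she) and Col (he). Their actions are the \emph{rows} $0,\dots,k-1$ and the \emph{columns} $0,\dots,\ell-1$. Row's best reply to column $y$ is $r(y)$, and Col's best reply to row $x$ is $c(x)$. Thus the PNE are the profiles $(p,c(p))$ with $r(c(p))=p$. When we specify a game by giving $r$ and $c$, best replies have utility $1$ and other actions have utility $0$.

\paragraph{Dynamics.}
A \emph{$d$-recall strategy} for player $i$ maps the last $d$ profiles to a distribution over $A_i$, independently of the time. All players apply their strategies simultaneously at every step. A \emph{strategy mapping} assigns a strategy to each player in each game, and it is \emph{uncoupled} if the strategy of player $i$ depends only on $u_i$. \emph{Historyless} means $1$-recall. In a fixed game, deterministic historyless strategies are just functions $f_i:A\to A_i$, and we refer to profiles as \emph{states}.

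\paragraph{Convergence.}
A strategy mapping \emph{self-stabilizes} on a game if, from every choice of the first $d$ profiles, play almost surely reaches a PNE and stays there forever. It \emph{succeeds} on a class if it self-stabilizes on each game in the class that has a PNE.

\section{Limits of deterministic historyless dynamics}\label{sec:neg}

The following two theorems summarize what we use from earlier work.

\begin{thm}[Hart and Mas-Colell~\cite{HarMas06}]\label{thm:hmc}
For every $A$, some uncoupled $2$-recall strategy mapping succeeds on $\U(A)$. If $A$ has two players, then some uncoupled historyless strategy mapping succeeds on $\G(A)$.
\end{thm}

\begin{thm}[Jaggard et al.~\cite{JLSW14}]\label{thm:jlsw}
Let $A$ be a profile space.
\begin{enumerate}
\item[(a)] Some uncoupled historyless strategy mapping succeeds on $\U(A)$ if and only if there are two players and one of them has two actions.
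\item[(b)] Some uncoupled historyless strategy mapping succeeds on $\G(A)$ if and only if there are two players, or there are three and one of them has two actions.
\item[(c)] If all players have at least four actions, then some deterministic uncoupled $2$-recall strategy mapping succeeds on $\U(A)$.
\end{enumerate}
\end{thm}

We also need the deterministic case of an observation from~\cite{HarMas06}, which explains the word ``held.''

\begin{obs}[Hart and Mas-Colell~\cite{HarMas06}]\label{obs:held}
Under a deterministic uncoupled historyless strategy mapping that succeeds on $\G(A)$, a player in a generic game repeats her action if and only if she is held.
\end{obs}

To see this at a profile $a$, change the other players' utilities so that their actions in $a$ are strictly dominant. If the player is held, then $a$ is the only PNE, so she must stay. If she is not held, then the others stay by the first case, and she must move for play to reach the PNE.

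\subsection{Sizes on which determinism fails}

\begin{thm}\label{thm:small}
Suppose that $A$ has at least three players, or has a player with two actions, or has size $3$-by-$\ell$ with $\ell\in\{3,4,5\}$. Then no deterministic uncoupled historyless strategy mapping succeeds on $\G(A)$.
\end{thm}

\begin{proof}
Assume that one does, so that Observation~\ref{obs:held} applies.

Suppose first that some player has two actions. Call her Row, and call one other player Col. Any remaining players can be frozen at strictly dominant actions and ignored. Having two actions, Row always moves from $(x,y)$ to $r(y)$. Fix $c(0)=0$ and $c(1)=1$. Let $r(y)=0$ for $y\in\{0,1\}$ and $r(y)=1$ otherwise. The only PNE is $(0,0)$, and it must be entered from another state, necessarily in column $0$ or $1$. Col leaves column $0$ at $(1,0)$ and stays in column $1$ at $(1,1)$, so $f_2(0,1)=0$. Symmetrically, $f_2(1,0)=1$. By uncoupledness, Col makes the same moves when $r(0)=0$ and $r(1)=1$. In that game, play alternates between $(0,1)$ and $(1,0)$, a contradiction. Together with Theorem~\ref{thm:jlsw}(b), this covers all spaces with at least three players.

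Now let $A$ be $3$-by-$\ell$ with $\ell\geq3$, and let $B=\{2,\dots,\ell-1\}$. Fix $r(0)=0$, $r(1)=1$, and $r(y)=2$ for $y\in B$. Given $b\in B$, let $c(0)=0$, $c(1)=b$, and $c(2)=1$. The only PNE is $(0,0)$. Row is held nowhere else in row $0$, and Col is held nowhere else in column $0$, so the PNE must be entered from a state at which both players move. The only possibilities are the states $(1,y)$ with $y\in B\smallsetminus\{b\}$. Since $b$ was arbitrary, at least two columns $y\in B$ satisfy $f_1(1,y)=0$. Symmetrically, at least two satisfy $f_1(0,y)=1$. No column satisfies both equations, as play would cycle if that column were strictly dominant. Hence $|B|\geq4$ and $\ell\geq6$.\qed
\end{proof}

\subsection{Information and time}

Say that Row is \emph{myopic} if her move at $(x,y)$ depends on $u_1$ only through its values in column $y$, and similarly for Col. Both players are myopic in the random search of Hart and Mas-Colell.

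\begin{thm}\label{thm:myopic}
For all $k,\ell\geq2$, no deterministic uncoupled historyless strategy mapping with a myopic player succeeds on $\G(k,\ell)$.
\end{thm}

\begin{proof}
Suppose that the mapping succeeds and Row is myopic. Fix her utilities in a column $q$, with best reply $p$. This determines $F=\{x\neq p:f_1(x,q)=p\}$. Choose $c$ so that $c(x)=q$ exactly when $x\notin F$. This determines $F'=\{y\neq q:f_2(p,y)=q\}$. Complete $r$ so that $r(y)=p$ exactly when $y\notin F'$.

Then $(p,q)$ is a PNE. At a state $(x,q)$ with $x\neq p$, Row enters row $p$ if and only if Col leaves column $q$. At a state $(p,y)$ with $y\neq q$, Col enters column $q$ if and only if Row leaves row $p$. So play never leaves the set of these states, and none of them is a PNE.\qed
\end{proof}

We next bound the convergence time, even for strategies that see the whole history. The proof is in the appendix.

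\begin{thm}\label{thm:time}
Let $1000\leq k\leq\ell$, and consider deterministic uncoupled strategies with unlimited recall and a fixed initial profile. If the profile after $\tau$ steps is a PNE in every game in $\G(k,\ell)$ that has one, then $\tau\geq k/3$.
\end{thm}

For comparison, consider a game whose only PNE $(p,q)$ has $r^{-1}(p)=\{q\}$ and $c^{-1}(q)=\{p\}$. Random search enters this PNE with probability at most $1/(k\ell)$ per step, so it takes at least $k\ell$ steps in expectation.

\section{Deterministic historyless dynamics for large games}\label{sec:pos}

\begin{thm}\label{thm:main}
There is a constant $K$ such that for all $k,\ell\geq K$, some deterministic uncoupled historyless strategy mapping succeeds on $\G(k,\ell)$. In every game that has a PNE, it converges from every state within $6\min\{k,\ell\}+O(1)$ steps.
\end{thm}

Taking $K\geq4$ and combining this with Theorems~\ref{thm:hmc} and~\ref{thm:jlsw} gives the following.

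\begin{cor}\label{cor:recall}
Suppose that every player in $A$ has at least $K$ actions. The least recall with which uncoupled dynamics can succeed on $\G(A)$ is $1$ for two players and $2$ for more, and the least recall for $\U(A)$ is $2$. These values are the same for deterministic and for stochastic dynamics.
\end{cor}

Informally, the players examine the rows $p$ in cyclic order. To examine $p$, Col points to a block of columns that contains $c(p)$, and Row answers with the set of columns in that block to which $p$ is her best reply. If $c(p)$ is in the set, they move to $(p,c(p))$ together. Asking about a whole block leaves some columns free for coordination. These form \emph{lanes}, which Col tries one after another until Row signals that she will not be held at the next step. That signal makes a simultaneous move reliable.

A corrupted state is repaired by a \emph{sweep}, in which Col plays a long list of columns and restarts the search as soon as Row moves. At most one row can keep her held throughout the list. If she is in that row, Col ends by best-replying to it. This risks the cycle in the proof of Theorem~\ref{thm:myopic}, which the players avoid by encoding information in the choice of the last column of the list.

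From now on $k\leq\ell$ and $k$ is sufficiently large. Whenever a choice is left open, it is made by a fixed rule.

\subsection{Rows and columns}

Nothing in this subsection depends on the game.

\paragraph{Rows.}
An \emph{octet} is a set of eight rows. Let $m$ be the least even integer with $m\geq k/17$. Fix the following pairwise disjoint octets:
\begin{itemize}
\item $T_0,\dots,T_{m-1}$ and $T'_0,\dots,T'_{m-1}$, with indices read modulo $m$;
\item $E_i$ and $Z_{ij}$, for $i\in\{0,\dots,4\}$ and $j\in\{0,1,2\}\smallsetminus\{i\}$.
\end{itemize}
Let $R_i=E_i\cup\bigcup_jZ_{ij}$ and $R=\bigcup_iR_i$. Then $|R|=136$, and we have used $16m+136\leq k$ rows. For a row $x$, let $\lambda(x)\in\{3,4\}$ be the largest $i$ with $x\notin R_i$.

\paragraph{Tasks.}
The \emph{tasks} are $t=0,\dots,2k-1$, and $t^+=(t+1)\bmod 2k$. Task $t$ examines the row $p_t=\lfloor t/2\rfloor$. Its \emph{lap} is $\lfloor t/m\rfloor\in\{0,\dots,33\}$. Since $m$ is even, the two tasks that examine a row have the same lap. Task $t$ has
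\begin{itemize}
\item a \emph{query octet} $Q_t=T_t$;
\item a \emph{pad} $P_t\in\{T'_t,T'_{t+1}\}$, chosen so that $p_t\notin P_t$;
\item an \emph{answer octet} $C_{t,S}$ for each $S\subseteq\{1,\dots,600\}$, these being $T'_{t+2},\dots,T'_{t+1+2^{600}}$.
\end{itemize}
The \emph{classes} of $t$ are its query octet and its answer octets. Task $0$ has the five additional classes $E_0,\dots,E_4$.

Let $X_t$ be the union of $P_t$, $Q_{t^+}$, $\{p_t\}$, and the classes of $t$. Tasks $t$ and $t'$ are \emph{neighbors} if $X_t\cap X_{t'}\neq\emptyset$; in particular, each task is its own neighbor. Let $X^*_t$ be the union of $R$ and the sets $X_{t'}$ for all neighbors $t'$ of $t$. The sets $X_t$ have bounded size, and each row lies in a bounded number of them. So there is an absolute constant $D$ such that every task $t$ has at most $D$ neighbors and $|X^*_t|\leq D$. Let $N=3D+1$.

\paragraph{Columns.}
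We set aside three disjoint kinds of columns.

\emph{Lane columns.} Color the tasks with $D$ colors so that distinct neighbors have different colors. Give each color its own sequence of $N$ \emph{lanes}, where a lane is a triple $(a,b_0,b_1)$ of columns and all lanes are disjoint. The lanes of a task are those of its color. For any state $(x,y)$, there is at most one task $t$ such that $x\in X_t$ and $y$ is in a lane of $t$.

\emph{Query columns.} Partition all $\ell$ columns into $\lceil\ell/600\rceil$ \emph{blocks} of size at most $600$, and give the columns of each block distinct \emph{positions} in $\{1,\dots,600\}$. For each pair consisting of a lap and a block, set aside $17$ query columns. These need not belong to the block.

\emph{Sweep columns.} Erd\H{o}s~\cite{Erdo63} proved that for every $s$ there is a finite tournament in which every set of at most $s$ vertices is beaten by a single other vertex. Let $V$ be such a tournament for $s=137$. Set aside five disjoint sets of columns $H_0,\dots,H_4$, each indexed by the pairs $(v,S)$ with $v\in V$ and $S\subseteq R$. Column $(v,S)$ has \emph{label} $S$, and it \emph{beats} a column $(v',S')$ of the same set if $v$ beats $v'$. Let $i(y)=i$ if $y\in H_i$, and let $i(y)=0$ if $y$ is not a sweep column.

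In total we have set aside $578\lceil\ell/600\rceil+O(1)\leq\ell$ columns.

\subsection{The strategies}

\paragraph{Row.}
Row makes the following choices using only $r$.

A row $x$ is a \emph{wall of $H_i$} if $r(y)=x$ for more than half of the columns $y\in H_i$, and a \emph{wall} if this holds for some $i$. There are at most five walls. At most one row is a wall of two or more of $H_2,H_3,H_4$. If there is such a row, it is the \emph{main wall} $w$.

For a task $t$, the \emph{weight} of a row $x$ is the number of lanes $(a,b_0,b_1)$ of $t$ with $r(a)=x$. Each class of $t$ contains at least three non-walls. Two of least weight are its \emph{preferred} rows for $t$, and their total weight is at most $2N/3$. Let $x_t$ be a preferred row of $Q_t$, and let $e_i,e'_i$ be the preferred rows of $E_i$.

Suppose that $w$ exists and that some member of $\{y\in H_{\lambda(w)}:r(y)\neq w\}$ beats all the other members. That member is unique, and we let $S^*$ be its label. In all other cases let $S^*=\emptyset$. In each $Z_{ij}$, Row picks two non-walls and names them \emph{upper} and \emph{lower} in such a way that
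\begin{equation}\label{eq:order}
\text{if the upper row is in $S^*$, then so is the lower row.}
\end{equation}
One of the two orders always has this property. For a column $y$, let $j$ be the least element of $\{0,1,2\}\smallsetminus\{i(y)\}$ with $r(y)\notin R_j$, and let $z(y)$ and $z'(y)$ be the upper and lower rows of $Z_{i(y)j}$.

At a state $(x,y)$, Row stays if she is held. Otherwise she moves as follows, where $(a,b_0,b_1)$ denotes any lane of $t$.
\begin{description}
\item[R1.] If $x\in Q_t$ and $y$ is a query column for the lap of $t$ and a block $J$, she plays a preferred row of $C_{t,S}$, where $S$ is the set of positions of the columns $y'\in J$ with $r(y')=p_t$.
\item[R2.] If $x$ is in a class of $t$ and $y=a$, she plays a non-wall in $P_t\smallsetminus\{r(b_0),r(b_1)\}$.
\item[R3.] If $x$ is in a class of $t$, $y\in\{b_0,b_1\}$, and $x=r(a)$, she plays a preferred row of that class other than $x$.
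\item[R4.] If $x\in P_t$, she plays $x_{t^+}$ when $y=b_0$, and $p_t$ when $y=b_1$.
\item[R5.] If $y\in H_i$, she plays $e_i$ when $x\notin R_i$, and $e'_i$ when $x=e_i$.
\item[R6.] In all remaining cases she plays $r(y)$ if $x=z'(y)$, plays $z'(y)$ if $x=z(y)$, and plays $z(y)$ otherwise.
\end{description}

\paragraph{Col.}
Col makes the following choices using only $c$.

A lane of $t$ is \emph{safe} for $t$ if it contains no column of $c(X^*_t)$. At least $N-D>2N/3$ lanes are safe. The \emph{entrance} of $t$ is the column $a$ of its first safe lane.

For each row $p$, consider the $17$ query columns for the lap of task $2p$ and the block that contains $c(p)$. Col picks one that is outside $c(Q_{2p}\cup Q_{2p+1})$ and calls it both $y_{2p}$ and $y_{2p+1}$. A class of $t$ is \emph{accepted} if it is an answer octet $C_{t,S}$ and $S$ contains the position of $c(p_t)$.

A sweep column is \emph{safe} if it is not in $c(R)$. Let $h_i$ be a safe column of $H_i$. For each row $x$, Col picks a column $\gamma(x)\in H_{\lambda(x)}$ that has label
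\[\{z\in R:c(z)=c(x)\}\]
and beats $h_{\lambda(x)}$ and all unsafe columns of $H_{\lambda(x)}$. Such a column exists by the choice of $V$, and it is safe and distinct from $h_{\lambda(x)}$. The \emph{sweep of $x$} is a list of the safe columns of all the sets $H_i$ with $x\notin R_i$, in increasing order of $i$. Its \emph{part} from $H_i$ begins with $h_i$, and the whole list ends with $\gamma(x)$.

Finally, define $\sigma(x,y)\in\{0,1,2\}$ as follows. If $x\in Z_{i(y)j}$ for some $j$, then $\sigma(x,y)=j$. Otherwise, let $\tilde x=p_t$ if $x\in P_t$ and $y$ is in a lane of $t$, and let $\tilde x=x$ if there is no such $t$. Then $\sigma(x,y)$ is the least $j\in\{0,1,2\}\smallsetminus\{i(y)\}$ with $\tilde x\notin R_j$.

At a state $(x,y)$, Col stays if he is held. Otherwise he moves as follows, where $(a,b_0,b_1)$ now denotes any \emph{safe} lane of $t$.
\begin{description}
\item[C1.] If $x\in Q_t$ and $y=y_t$, he plays the entrance of $t$.
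\item[C2.] If $x$ is in a class of $t$ and $y=a$, he plays $b_1$ if the class is accepted and $b_0$ if it is not.
\item[C3.] If $x$ is in a class of $t$, $y\in\{b_0,b_1\}$, and $t$ has a later safe lane, he plays the first column of the next safe lane.
\item[C4.] If $x\in P_t$, he plays $y_{t^+}$ when $y=b_0$, and $c(p_t)$ when $y=b_1$.
\item[C5.] If $y$ is on the sweep of $x$, he plays the next column of that sweep, or $c(x)$ if $y=\gamma(x)$.
\item[C6.] If $x\in E_i$ and $y$ is a safe column of $H_i$, he plays the entrance of task $0$.
\item[C7.] In all remaining cases he plays $h_{\sigma(x,y)}$.
\end{description}

For each player the cases are mutually exclusive, and the state determines the task $t$ wherever one is mentioned. We have therefore defined deterministic uncoupled historyless strategies $f_1$ and $f_2$, under which every PNE is a fixed point. Although the players are not myopic, each move depends on the mover's best replies to only a bounded number of actions.

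\subsection{Convergence}

Fix a game in $\G(k,\ell)$. We name three kinds of states.
\begin{itemize}
\item The \emph{query state} of task $t$ is $(x_t,y_t)$.
\item A \emph{lane state} of $t$ has its row in a class or the pad of $t$, and its column in a safe lane of $t$. Col is never held at a lane state.
\item A \emph{start state} is a state $(x,h_j)$ with $j\leq2$ and $x\notin R_j$.
\end{itemize}
One state \emph{leads to} another if play goes from the first to the second in $O(1)$ steps, where the implied constant is absolute. A state \emph{settles} if it leads to a PNE or to a query state. Row's \emph{path} from $x$ in column $y$ is the sequence of rows obtained by iterating $f_1(\cdot,y)$, beginning with $x$.

The proof of Theorem~\ref{thm:main} rests on six lemmas, which are proved in the appendix. The first records what happens while Col is held and when he uses his default rule.

\begin{lem}\label{lem:basic}
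\begin{enumerate}
\item[(a)] Every path in column $y$ reaches $r(y)$ within five steps. A path from a row $e_i$ can reach a wall only through the consecutive rows $z(y),z'(y),r(y)$, the last of these being the wall.
\item[(b)] A step at which Col is held does not end in a lane state.
\item[(c)] A step at which Col uses C7 ends in a start state.
\end{enumerate}
\end{lem}

The next lemma says that the lanes deliver a simultaneous move when they are entered properly, and that a rejected class never moves Row onto a new wall before the next start state or query state.

\begin{lem}\label{lem:lanes}
Let $x$ belong to a class $C$ of task $t$.
\begin{enumerate}
\item[(a)] If $x$ is preferred and $y$ is the entrance of $t$, then $(x,y)$ leads to $(p_t,c(p_t))$ if $C$ is accepted, and to the query state of $t^+$ if it is not. This takes $2+2s$ steps, where $s$ is the number of lanes in whose first column Row is held along the way.
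\item[(b)] If $C$ is not accepted and $y$ is in a safe lane of $t$, then $(x,y)$ settles or leads to a start state whose row is $x$ or a non-wall.
\item[(c)] If $C=Q_t$, then $(x,y_t)$ settles or leads to a start state whose row is $f_1(x,y_t)$ or a non-wall.
\end{enumerate}
\end{lem}

Once the search has begun, nothing can derail it.

\begin{lem}\label{lem:search}
If the game has a PNE, then play reaches a PNE from every query state within $6k+O(1)$ steps.
\end{lem}

The remaining three lemmas concern recovery from an arbitrary state.

\begin{lem}\label{lem:sweep}
Let $y$ be on the sweep of $x$. Then $(x,y)$ settles, or the following happens. Col runs through the sweep of $x$ from $y$ to $\gamma(x)$ without being held, Row is held in row $x$ at all these columns except possibly $\gamma(x)$, and the next state is $(x,c(x))$ or $(e_{\lambda(x)},c(x))$, according to whether or not she is held at $\gamma(x)$.

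If $y\in H_0\cup H_1\cup\{h_2\}$ and $x$ is not the main wall, then $(x,y)$ settles.
\end{lem}

\begin{lem}\label{lem:after}
Suppose that $q$ is not a safe sweep column, and that $c(x)=q$ or $x\in\{e_0,\dots,e_4\}$. Then $(x,q)$ settles, or else Row's path from $x$ in column $q$ has a first row $x'$ with $c(x')\neq q$, and $(x,q)$ leads to a start state whose row is $f_1(x',q)$ or a non-wall.
\end{lem}

\begin{lem}\label{lem:start}
Every state settles or leads to a start state.
\end{lem}

\begin{proofof}{Theorem~\ref{thm:main}}
By Lemmas~\ref{lem:search} and~\ref{lem:start}, it is enough to show that every start state settles. Lemma~\ref{lem:sweep} shows this for the start states whose row is not the main wall. So consider a start state $(w,h_j)$, and let $q=c(w)$ and $e=e_{\lambda(w)}$. By the same lemma, we may assume that Col completes the sweep as described there and that play arrives at $(w,q)$ or $(e,q)$.

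Suppose first that $q$ is a safe sweep column. Then $w\notin R$, so $q$ is on the sweep of $w$ and $e=e_4$. Col was not held from $h_j$ onward, so $q\in H_0\cup H_1$. The state $(e,q)$ settles by the last sentence of Lemma~\ref{lem:sweep}. The state $(w,q)$ settles by the first part of that lemma, because Col is held there.

Otherwise Lemma~\ref{lem:after} applies. It suffices to show that $f_1(x',q)\neq w$, since the start state given by that lemma then settles. There are two cases.
\begin{enumerate}
\item Play arrived at $(w,q)$. If $r(q)=w$, this is a PNE. If not, the path from $w$ in column $q$ reaches the fixed point $r(q)\neq w$, so it never returns to $w$.
\item Play arrived at $(e,q)$. Then $r(\gamma(w))\neq w$, while $r(y)=w$ for all other safe columns $y$ of $H_{\lambda(w)}$. Since $\gamma(w)$ beats the unsafe columns, it beats all other members of $\{y\in H_{\lambda(w)}:r(y)\neq w\}$. Row's set $S^*$ is therefore the label of $\gamma(w)$, that is,
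\[S^*=\{z\in R:c(z)=q\}.\]
Assume that $f_1(x',q)=w$. We have $x'\neq w$ because $c(x')\neq q$. By Lemma~\ref{lem:basic}(a), $x'=z'(q)$, and the preceding row on the path is $z(q)$. The definition of $x'$ now gives $c(z(q))=q\neq c(z'(q))$. So the upper row $z(q)$ is in $S^*$ and the lower row $z'(q)$ is not, contradicting~\eqref{eq:order}.
\end{enumerate}
Thus every state settles. If there is a PNE, play reaches one within $6k+O(1)$ steps and stays there.
\end{proofof}

\section{Future Directions}

The existence of successful deterministic historyless dynamics on $\G(A)$ is now undecided only for two-player spaces in which the smaller action set has between $3$ and $K-1$ elements. We made no attempt to minimize $K$. The smallest open sizes are $3$-by-$6$ and $4$-by-$4$. Our construction needs many actions on both sides, but we suspect that one large action set is enough.

\begin{conj}
There is a constant $L$ such that, whenever $k\geq3$ and $\ell\geq L$, some deterministic uncoupled historyless strategy mapping succeeds on $\G(k,\ell)$.
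\end{conj}

We do not know whether success is monotone in the number of actions. With three or more players, it would also be interesting to know whether the results of~\cite{JSST23,JSST26} on typical games have deterministic counterparts.

\section*{Appendix}

\begin{proofof}{Theorem~\ref{thm:time}}
Let $I=\{1,\dots,k-1\}$ and $I'=\{1,\dots,\ell-1\}$. For an injection $s:I\to I'$, define $r$ by $r(s(x))=x$ for $x\in I$, $r(0)=1$, and $r(y)=0$ for all other $y$. Extend any function $c:I\to I'$ by $c(0)=0$. The resulting game has a PNE if and only if $s(x)=c(x)$ for some $x\in I$. Let $M[s,c]$ be $0$ if it has a PNE and $1$ if it does not.

The $(\ell-1)$-by-$(\ell-1)$ matrix with zeros on the diagonal and ones elsewhere is invertible over the reals. The rows of $M$ are distinct rows of its $(k-1)$-fold Kronecker power, so they are linearly independent. The geometric mean of the largest $k-1$ elements of $I'$ is at least that of all of $I'$, which is at least $(\ell-1)/\mathrm{e}$. Hence
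\[\operatorname{rank}M=(\ell-1)(\ell-2)\cdots(\ell-k+1)\geq\left(\frac{\ell-1}{\mathrm{e}}\right)^{k-1}\geq\ell^{0.8(k-1)}.\]

Group the pairs $(s,c)$ by the $\tau$ profiles played and by which players are held at the last one. By determinism and uncoupledness, each group is a product of a set of injections and a set of functions. By hypothesis, $M$ is constant on each group. So $\operatorname{rank}M\leq4(k\ell)^\tau\leq\ell^{0.8+2\tau}$, and $\tau\geq0.4(k-2)\geq k/3$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:basic}}
(a) A path stops as soon as it meets $r(y)$, so we consider only the steps before that. In a query column, R1 leads to an answer octet, where R6 applies. In the first column of a lane, R2 leads to a pad, where R6 applies. In the other two columns of a lane, R4 leads to a row of $X_t\smallsetminus P_t$, where R3 or R6 applies, and R3 leads to a class row other than $r(a)$, where R6 applies. In $H_i$, R5 is used at most twice before R6 applies at $e'_i$. So R6 applies after at most two steps. It also governs the rows $z(y)$ and $z'(y)$, so it reaches $r(y)$ within three more steps.

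This description shows that a path from $e_i$ never uses R4. Apart from R4, the only move that can enter a wall is the move from $z'(y)$ to $r(y)$, and the only move that can enter $z'(y)$ is the move from $z(y)$. As $e_i$ is neither a wall nor $z'(y)$, the second claim follows.

(b) Let $c(x)=y$ and $x'=f_1(x,y)$, and suppose that $(x',y)$ is a lane state of $t$. We show that $x\in X^*_t$, which contradicts the safety of the lane. If Row is held, then $x=x'\in X_t$. If she uses R2, R3, or R4 for a task $t'$, then $x,x'\in X_{t'}$, so $t'$ is a neighbor of $t$. If she uses R6, then $x=z'(y)\in R$, because the other two moves of R6 end outside all classes and pads. No other rule applies in a lane column.

(c) We must show that $f_1(x,y)\notin R_{\sigma(x,y)}$. By definition $\sigma(x,y)\neq i(y)$. If $x\in Z_{i(y)j}$, then Row's next row is in $R_{i(y)}$ unless $x=z'(y)$ and she moves to $r(y)$. In that case $r(y)\notin R_j$ by the definition of $z'(y)$. If $x$ is in none of the octets $Z_{i(y)j}$, then $x\neq z'(y)$. By inspection of the rules, her next row is then outside $R$, or in $R_{i(y)}$, or in the same set $R_i$ as $\tilde x$. None of these rows is in $R_{\sigma(x,y)}$.
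\end{proofof}

\begin{proofof}{Lemma~\ref{lem:lanes}}
Suppose that Row is in $C$, Col is in the first column of a safe lane $(a,b_0,b_1)$ of $t$, and Row is not held. By R2 and C2, the next state has its row in $P_t$ and its column equal to $b_1$ or $b_0$, according to whether or not $C$ is accepted. Neither player is held there. By R4 and C4, the following state is $(p_t,c(p_t))$ or $(x_{t^+},y_{t^+})$, respectively. Call these two steps a \emph{launch}.

(a) If Row is instead held at $a$ in a preferred row, then Col moves to $b_0$ or $b_1$. There Row is held again or moves by R3 to the other preferred row, while Col moves to the next safe lane if there is one. So Row remains in the preferred rows of $C$ while Col tries the safe lanes in order, spending two steps on each. These two rows have total weight at most $2N/3$, and more than $2N/3$ lanes are safe. A launch therefore occurs before the safe lanes run out.

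(b) As long as Row stays in $C$, she is in row $x$ or a preferred row, and Col advances through the safe lanes. This can end in three ways. A launch produces a query state. If Col is in column $b_0$ or $b_1$ of the last safe lane with Row still in $C$, he uses C7, while she stays or moves to a preferred row or an upper row. Finally, Row may leave $C$ by R6 while Col uses C3. She is then in an upper row and he is in a safe lane, where he is not held because $R\subseteq X^*_t$, so he uses C7. As she is not in a lower row, she stays or moves to an upper or lower row. In the last two cases, Lemma~\ref{lem:basic}(c) gives a start state whose row is $x$ or a non-wall.

(c) Col is not held at $(x,y_t)$, and he moves to the entrance of $t$. If Row is held, then $f_1(x,y_t)=x$, and (b) applies because $Q_t$ is not accepted. Otherwise she moves by R1 to a preferred row of an answer octet. The block of this query contains $c(p_t)$, so the octet is accepted if and only if $r(c(p_t))=p_t$. By (a), play reaches the PNE $(p_t,c(p_t))$ in that case, and the query state of $t^+$ otherwise.
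\end{proofof}

\begin{proofof}{Lemma~\ref{lem:search}}
Consider the query state of $t$. If Row is held there, then Lemma~\ref{lem:lanes}(a) applies to the next state, since $x_t$ is preferred in $Q_t$, and play reaches the query state of $t^+$. If she is not held, then by the proof of Lemma~\ref{lem:lanes}(c), play reaches $(p_t,c(p_t))$ if that is a PNE, and the query state of $t^+$ otherwise.

Let $(p,c(p))$ be a PNE. The query states of tasks $2p$ and $2p+1$ have the same column and different rows, so Row is held in at most one of them. Hence play reaches a PNE after at most $2k$ tasks.

Each task takes three steps, plus two for each visit to a state $(r(a),a)$ in which $a$ is the first column of a lane. There are at most $DN$ such states, and a deterministic run repeats no state before it converges. The total is at most $6k+2DN$ steps.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:sweep}}
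First, $(e_i,y')$ settles whenever $y'$ is a safe column of $H_i$. Indeed, Col is not held there and moves to the entrance of task $0$, while Row stays or moves to $e'_i$. Lemma~\ref{lem:lanes}(a) then gives a query state.

Now let $y\in H_i$ be on the sweep of $x$. If both players are held at $(x,y)$, it is a PNE. If only Row is held, Col advances. If Row is not held, she moves to $e_i$, and the state settles by the previous paragraph unless Col leaves the part at the same step. So either $(x,y)$ settles, or Col finishes this part without being held and Row is held until its last column, after which she is in row $x$ or row $e_i$.

If $y=h_i$, the second alternative implies that $r$ equals $x$ on all but at most $137$ columns of $H_i$. Since $|H_i|\geq2^{136}$, this makes $x$ a wall of $H_i$. In particular, $(x,h_i)$ settles for every non-wall $x\notin R_i$.

If Row moves to $e_i$ at the end of a part other than the last, the next state is $(e_i,h_{i'})$ with $i'>i$, and we have just seen that this settles. Applying the second paragraph to each part in turn proves the first statement of the lemma.

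If $y\in H_0\cup H_1\cup\{h_2\}$, then the rest of the sweep includes the complete parts from at least two of $H_2,H_3,H_4$. Unless $(x,y)$ settles, $x$ is a wall of both, so it is the main wall.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:after}}
Row follows her path in column $q$ as long as Col is held. If he is held at every row of the path, play reaches the PNE $(r(q),q)$. Otherwise it reaches $(x',q)$ within five steps.

Suppose that $(x',q)$ is a lane state. By Lemma~\ref{lem:basic}(b), no step has been taken, so $x'=x$ and $c(x)\neq q$. Then $x$ is some $e_i$, which is a non-wall and belongs only to the class $E_i$ of task $0$. That class is not accepted, so Lemma~\ref{lem:lanes}(b) gives the conclusion.

If $(x',q)$ is not a lane state, then Col uses C1 or C7, because $q$ is not a safe sweep column. The conclusion follows from Lemma~\ref{lem:lanes}(c) or Lemma~\ref{lem:basic}(c), respectively.
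\end{proofof}

\begin{proofof}{Lemma~\ref{lem:start}}
We first show that a lane state of a task $t$ leads to a state that is not a lane state. Col uses C2, C3, C4, or C7. Under C7 he moves to a sweep column. Under C2 or C3 he advances within the lanes of $t$, while Row stays in $X_t$ or moves to an upper row. If the result is a lane state, it is again one of $t$, so there are at most $2N$ such steps in a row. Under C4, Row's next row is in $X_t$, and Col plays a query column or $c(p_t)$. If the result were a lane state of $t'$, then $t'$ would be a neighbor of $t$, and a safe lane of $t'$ would contain $c(p_t)\in c(X^*_{t'})$. This is impossible.

By Lemma~\ref{lem:basic}(a) and (b), every state therefore leads to a PNE, or to a state $(x,y)$ that is not a lane state and at which Col is not held. There he uses C1, C5, C6, or C7. Rules C1 and C7 are covered by Lemma~\ref{lem:lanes}(c) and Lemma~\ref{lem:basic}(c).

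Under C6, Col moves to the entrance of task $0$. If Row stays in $E_i$, then Lemma~\ref{lem:lanes}(b) applies. Otherwise she moves to an upper row, where Col is not held and uses C7.

Under C5, Lemma~\ref{lem:sweep} shows that $(x,y)$ settles or leads to $(x,c(x))$ or $(e_{\lambda(x)},c(x))$. If $c(x)$ is not a safe sweep column, Lemma~\ref{lem:after} finishes the proof. This is always so when $x\in R$. In the remaining case, $x\notin R$ and $c(x)$ is on the sweep of $x$. Then $(x,c(x))$ settles by Lemma~\ref{lem:sweep}, since Col is held there. At $(e_{\lambda(x)},c(x))$ he is not held, and he uses C6, or C5 in a row of $R$. Both of these cases have already been treated.
\end{proofof}

\end{document}
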